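# State-Based Confidence Bounds for Stochastic Reachability from a Single Trajectory, Without Mixing or Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive computable, state- and input-dependent confidence bounds for kernel embedding estimates in stochastic reachability when the data are closed-loop trajectories. Known bounds that dispense with mixing assumptions contain the information gain of the kernel, which can grow polynomially in the sample size $M$. We remove this term. For every bounded kernel and every stationary Markov policy, our bound has the width available for independent data, up to a factor polynomial in $\log M$ and in the regularity constant of the transition kernel. The system need not be stationary, ergodic or irreducible. The estimate is obtained by cutting the trajectory at a few places and processing the pieces in a new order. We deduce confidence intervals for the safety probabilities, and show by example that the usual ridge estimate does not satisfy our bound.

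## 1 Introduction

A safety certificate computed from data is of little use without a bound on its error. Stochastic reachability expresses safety probabilities through a backward recursion [1], and conditional distribution embeddings allow this recursion to be approximated from observed transitions [2]. For a physical system, the observations are typically a few long runs in closed loop. These may linger in one regime or leave it for good, and their mixing time is unknown. *We show that such runs support state-based confidence bounds that match those for independent data, up to logarithmic factors in the sample size.*

Our starting point is the work of Thorpe, Ortiz and Oishi [3], whose theory assumes independent transitions. Scale the kernels to be bounded by one, and let $\lambda$ be the ridge added to the Gram matrix. Their main theorem bounds the one-step error by $2|\beta|+3\lambda^{-1}\sqrt{M\log(2/\delta)/2}$, where $\beta$ is the vector of ridge weights. This is small only if $\lambda\gg\sqrt M$. It also omits the bias, and so does not hold as stated: as $\lambda\to\infty$, the estimate and the bound both vanish, whatever the true expectation is. Some regularity of the transition kernel is needed, since a change at one unvisited state cannot be detected.

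Other results assume such regularity, with a constant $R$, and are expressed through the posterior standard deviation $\sigma_\lambda(z)$ at the state–input pair $z$. For independent data, the width for a fixed value function is of order

$$\Big(R+\sqrt{\log(1/\delta)/\lambda}\Big)\,\sigma_\lambda(z)\tag{1}$$

[4]; see [5, 6] for related results on value function classes and formal verification. For dependent data, self-normalized inequalities [7] and their vector-valued extensions [8, 9, 10] give widths of order

$$\Big(R+\sqrt{(\gamma_\lambda+\log(1/\delta))/\lambda}\Big)\,\sigma_\lambda(z),\tag{2}$$

where $\gamma_\lambda$ is the information gain. Even with $\lambda$ tuned [11], this can exceed (1) by a power of $M$. Whether $\gamma_\lambda$ can be removed was asked in [12]. For arbitrary adaptive sampling the answer is negative [13, 14]. Other analyses of trajectory data give global learning rates under ergodicity or mixing conditions [15, 16].

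Our main contribution, Theorem 7, is a positive answer for trajectories generated by a stationary Markov policy. We construct an estimate and an explicit confidence bound $B(z)$ such that $B(z)\le5R\,\sigma_\lambda(z)$ once $\lambda$ exceeds a polynomial in $R$ and $\log(M/\delta)$. That polynomial does not depend on the kernels, the dimension or any mixing time. The sampling model of [3] is a special case.

Several ingredients are borrowed. Predictable weights come from online debiasing [17], and refining them on fresh batches resembles the iterative Hessian sketch [18]. We also use Grothendieck's theorem [19] and Nummelin splitting [20]. The new step is to show that any trajectory can be divided into nearly independent, spectrally equivalent parts with only polylogarithmically many cuts.

Section 2 states the problem and defines the estimate. Section 3 proves the bounds. Section 4 treats kernel and parameter choice, Section 5 gives an example separating our result from earlier ones, and Section 6 concludes.

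## 2 Preliminaries

All sets, functions and policies are Borel, and all Hilbert spaces are real and separable. We write $\preceq$ for the order on self-adjoint operators and identify a scalar with that multiple of the identity. The Euclidean norm is $|\cdot|$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 System Model and Reachability Problem

Let $(\mathcal X,\mathcal U,Q)$ be a Markov control process whose state and input spaces are Borel subsets of Euclidean spaces. Write $z=(x,u)\in\mathcal Z=\mathcal X\times\mathcal U$ and $Qh(z)=\int h(y)\,Q(dy\mid z)$. Given a safe set $\mathcal K$, a target set $\mathcal T$ and a policy $\pi:\mathcal X\to\mathcal U$, define

$$V^\pi_N=\mathbf 1_{\mathcal T},\qquad V^\pi_t(x)=\mathbf 1_{\mathcal K}(x)\,QV^\pi_{t+1}(x,\pi(x)).$$

Then $V_0^\pi(x_0)$ is the probability of staying in $\mathcal K$ before time $N$ and being in $\mathcal T$ at time $N$ [1]. We do not know $Q$, but observe $M$ transitions $(z_i,y_i)$, with $z_i=(x_i,u_i)$.

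**Assumption 1.** The sample is a concatenation of independent trajectories of prescribed lengths. If a trajectory begins at $i$, then $x_i\sim\mu_0$. Otherwise $x_i=y_{i-1}$. Given the past, $u_i\sim\pi_{\rm b}(\cdot\mid x_i)$ and $y_i\sim Q(\cdot\mid z_i)$.

The initial law $\mu_0$ and the sampling policy $\pi_{\rm b}$ are arbitrary and may be unknown. A single trajectory is allowed. Trajectories of length one give the sample of [3].

### 2.2 Conditional Distribution Embeddings

Let $k$ and $l$ be measurable kernels on $\mathcal X$ and $\mathcal Z$, bounded by one, with reproducing kernel Hilbert spaces $\mathscr H$ and $\mathscr G$. Put $\phi(z)=l(z,\cdot)$. The embedding $m(z)=\int k(y,\cdot)\,Q(dy\mid z)$ satisfies $\langle h,m(z)\rangle=Qh(z)$ for $h\in\mathscr H$.

**Assumption 2.** There is a known $R$ such that $Qh\in\mathscr G$ and $\|Qh\|_{\mathscr G}\le R\sup|h|$ for every bounded $h$.

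Conditions of this form are standard in kernel reinforcement learning [21]. It holds if $Q$ has a density with $\int\|q(y\mid\cdot)\|_{\mathscr G}\,dy\le R$. It does not imply mixing: with the Kronecker kernel, every two-state chain satisfies it with $R=\sqrt2$. Taking $h=1$ shows that $l(z,z)\ge R^{-2}$, and hence $R\ge1$.

For $I\subseteq\{1,\dots,M\}$ let $\Sigma_I=\sum_{i\in I}\phi(z_i)\otimes\phi(z_i)$, and let $\Sigma$ be the sum over all indices. Define $\gamma_\lambda=\log\det(1+\Sigma/\lambda)$ and

$$\sigma_\lambda(z)^2=\lambda\langle\phi(z),(\Sigma+\lambda)^{-1}\phi(z)\rangle=\max\Big\{f(z)^2:\|f\|_{\mathscr G}^2+\lambda^{-1}\sum_if(z_i)^2\le1\Big\}.\tag{3}$$

Since $0\preceq\Sigma\preceq M$, we have

$$\frac{\lambda\,l(z,z)}{\lambda+M}\le\sigma_\lambda(z)^2\le l(z,z),\qquad \sigma_\lambda\le\sqrt\lambda\,\sigma_1\quad(\lambda\ge1).\tag{4}$$

### 2.3 Empirically Approximating the Embedding

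As in [3], we estimate $m(z)$ by $\hat m(z)=\sum_i\beta_i(z)k(y_i,\cdot)$, but we use different weights. Fix $\lambda>0$ and $\delta\in(0,1)$, and set

$$G=1+\lceil\log_2(M+1)\rceil,\qquad\epsilon=\frac1{800\,G\log(6GM/\delta)},\qquad L=\log\frac{3RM}\delta .$$

1. **Cut.** Scan the indices in order, extending the current segment $I$ as long as $\Sigma_I\preceq\epsilon(\Sigma+\lambda)$. An index whose inclusion would violate this condition is a *cut*. Discard it and start a new segment. Let $\mathcal C$ be the set of cuts.
2. **Group.** Assign each segment independently and uniformly to one of $G$ groups, with index sets $J_0,\dots,J_{G-1}$. Put $A_j=\Sigma_{J_j}+\lambda/G$.
3. **Weight.** Starting from $\psi_0=\phi(z)$, define for $j=1,\dots,G-1$

$$f_j=A_0^{-1}\psi_{j-1},\qquad\beta_i(z)=f_j(z_i)\ \ (i\in J_j),\qquad\psi_j=\psi_{j-1}-A_jf_j.\tag{5}$$

All other weights are zero. Probabilities below include the random assignment in Step 2.

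## 3 Finite Sample Bounds

Along a trajectory, the outcome of one transition is the starting point of the next. Ridge weights therefore depend on the noise they multiply. In (5), the weight of a transition depends only on its own starting point and on earlier groups. We first show that this gives a valid bound, with a logarithmic penalty for each cut. We then show that there are few cuts.

Write $\beta=\beta(z)$ and $\eta=l(z,z)/(\lambda+M)$. Our bound is

$$B(z)=R\,\Big\|\phi(z)-\sum_i\beta_i\phi(z_i)\Big\|_{\mathscr G}+\sqrt{(\eta+|\beta|^2)\Big(4\log\Big(1+\frac{|\beta|^2}\eta\Big)+2\Lambda_{\mathcal C}\Big)},\tag{6}$$

where $\Lambda_{\mathcal C}=2\log(e/\delta)+|\mathcal C|\log(2R^2M^2)$.

### 3.1 Difference Between the True and the Empirical Expectation

We use the little Grothendieck theorem [19, Section 5] in the following form. If $S$ is compact and $F$ is a bounded linear map from $C(S)$ to a Hilbert space, there is a probability measure $\mu$ on $S$ with $\|Fh\|^2\le2\|F\|^2\int h^2d\mu$ for all $h\in C(S)$. Set $D=2R^2$.

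**Lemma 1.** There is a probability measure $\mu$ on $\mathcal X$ such that $Q(dy\mid z)=q(y\mid z)\mu(dy)$ and $\int q(y\mid z)^2\mu(dy)\le D$ for every $z$.

*Proof.* Embed $\mathcal X$ as a Borel subset of a compact metric space $S$, and apply the theorem to $Fh=Q(h|_{\mathcal X})$. For continuous $h$,

$$|Qh(z)|^2\le\|Qh\|_{\mathscr G}^2\le D\int h^2d\mu .$$

Continuous functions are dense in $L^2(\mu)$ and determine measures on $S$. The Riesz theorem therefore gives the density and its bound. The density vanishes off $\mathcal X$, so conditioning $\mu$ on $\mathcal X$ can only improve the bound. We take a jointly measurable version of $q$. ∎

The measure $\mu$ is used only in the proofs. Let $\xi_i=k(y_i,\cdot)-m(z_i)$, so that $\|\xi_i\|\le2$. The next lemma adapts an argument of Dani, Hayes and Kakade [22].

**Lemma 2.** Suppose that, for some filtration, $z_i$ and real weights $w_i$ are predictable, and $y_i$ is adapted with conditional law $Q(\cdot\mid z_i)$, for $i=1,\dots,n$. For constants $\eta,\Lambda>0$, with probability at least $1-e^{-\Lambda}$,

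$$\Big\|\sum_iw_i\xi_i\Big\|^2\le(\eta+|w|^2)\big(4\log(1+|w|^2/\eta)+2\Lambda\big).$$

*Proof.* Put $S_i=\sum_{j\le i}w_j\xi_j$, $a_i=\eta+\sum_{j\le i}w_j^2$ and $b_i=w_iS_{i-1}/a_i$. We have $\|S_{i-1}\|^2(a_{i-1}^{-1}-a_i^{-1})\ge\|b_i\|^2$ and $w_i^2/a_i\le\log(a_i/a_{i-1})$. Expanding $\|S_i\|^2$ gives

$$\frac{\|S_i\|^2}{a_i}-\frac{\|S_{i-1}\|^2}{a_{i-1}}\le2\langle b_i,\xi_i\rangle-\|b_i\|^2+4\log\frac{a_i}{a_{i-1}}.$$

Since $|\langle b_i,k(y,\cdot)\rangle|\le\|b_i\|$, Hoeffding's lemma yields $\mathbb E\exp\sum_i(\langle b_i,\xi_i\rangle-\|b_i\|^2/2)\le1$. Sum the display over $i$ and apply Markov's inequality. ∎

**Theorem 3.** For every $\lambda>0$ and $z\in\mathcal Z$, with probability at least $1-\delta$, $\|m(z)-\hat m(z)\|_{\mathscr H}\le B(z)$.

*Proof.* If $\|h\|_{\mathscr H}\le1$, then $\sup|h|\le1$, and

$$Qh(z)-\sum_i\beta_ih(y_i)=\Big\langle Qh,\phi(z)-\sum_i\beta_i\phi(z_i)\Big\rangle-\Big\langle h,\sum_i\beta_i\xi_i\Big\rangle.$$

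By Assumption 2, the first inner product is bounded by the first term of (6). It remains to bound $\|\sum_i\beta_i\xi_i\|$ by the second.

Draw the group labels of the first, second and subsequent segments in advance, and condition on them. For a deterministic set $C\subseteq\{1,\dots,M\}$, run Steps 2 and 3 with $C$ as the set of cuts. Let $E_C$ be the event that the resulting $\|\sum_i\beta_i\xi_i\|$ exceeds the resulting second term of (6). It suffices to show that $\sum_C\mathbb P(E_C)\le\delta$.

Let $\mathbb P_C$ be the law of the sample when $y_i$ is drawn afresh from $\mu$ for each $i\in C$, all other rules being unchanged. Then $d\mathbb P/d\mathbb P_C=\prod_{i\in C}q(y_i\mid z_i)$. By Lemma 1 and successive conditioning, this density has second moment at most $D^{|C|}$ under $\mathbb P_C$.

Under $\mathbb P_C$ the segments are independent, because each begins with a fresh draw from $\mu$ or $\mu_0$. Reveal them group by group, keeping the time order inside each segment. In this order, $y_i$ still has law $Q(\cdot\mid z_i)$ given $z_i$ and everything revealed earlier. The function $f_j$ depends only on groups $0,\dots,j-1$, so the weights are predictable. Lemma 2 gives $\mathbb P_C(E_C)\le e^{-\Lambda_C}$. By Cauchy–Schwarz,

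$$\mathbb P(E_C)\le\big(D^{|C|}e^{-\Lambda_C}\big)^{1/2}=\frac\delta e\,M^{-|C|}.$$

Finally, $\sum_CM^{-|C|}=(1+1/M)^M\le e$. ∎

### 3.2 Removing Reliance Upon Mixing

We need a standard dimension-free Chernoff bound. We derive it from Tropp's inequality [23, Lemma 3.4]: independent bounded symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp\sum_iY_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{Y_i}$.

**Lemma 4.** Let $X_1,\dots,X_n$ be independent positive trace-class operators with $\|X_i\|\le b$. Suppose $\Gamma=\sum_i\mathbb EX_i$ has trace at most $bM$. For $\delta'\in(0,1)$, with probability at least $1-\delta'$,

$$\pm\Big(\sum_iX_i-\Gamma\Big)\preceq\frac\Gamma6+24\,b\log\frac{3M}{\delta'}.$$

*Proof.* By scaling and compression to increasing finite-dimensional subspaces, we may assume $b=1$ and finite dimension. Put $t=\log(3M/\delta')\ge1$ and $H=\Gamma+144t$. For either sign, let $Y_i=\pm12t\,H^{-1/2}(X_i-\mathbb EX_i)H^{-1/2}$.

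Then $\|Y_i\|\le1$, so $\log\mathbb Ee^{Y_i}\preceq\mathbb EY_i^2$. Moreover, $W=\sum_i\mathbb EY_i^2\preceq tH^{-1/2}\Gamma H^{-1/2}$ has norm at most $t$ and trace at most $M/144$. With $g(y)=e^y-1-y\ge0$,

$$\mathbb E\operatorname{tr}g\Big(\sum_iY_i\Big)\le\operatorname{tr}(e^W-1)\le e^tM/144 .$$

Since $g(2t)\ge e^{2t}/2$, we have $\sum_iY_i\preceq2t$ except with probability at most $Me^{-t}/72\le\delta'/2$. This is the claim for the chosen sign. ∎

The pairs $z_i$ evolve by the kernel $P(dx'du'\mid z)=Q(dx'\mid z)\pi_{\rm b}(du'\mid x')$. By Lemma 1, its densities with respect to $\bar\mu(dx\,du)=\mu(dx)\pi_{\rm b}(du\mid x)$ have squared $L^2$ norm at most $D$.

The chain may never forget its initial state. The next lemma shows that it nevertheless soon forgets everything except one of polynomially many labels. Its proof uses an entropy increment in the manner of [24], and an idea from the study of forget times [25].

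**Lemma 5.** There exist an integer $s=O(D\log D)$, probability measures $\nu_1,\dots,\nu_n$ with $n\le8Ds$, and functions $c_a\ge0$ such that, for every $z$,

$$P^s(\cdot\mid z)\ge\sum_ac_a(z)\nu_a,\qquad\sum_ac_a(z)\ge\frac1{256D}.$$

*Proof.* For $j\ge1$, let $p_j(\cdot\mid z)$ be the $\bar\mu$-density of $P^j(\cdot\mid z)$. By convexity its squared norm is at most $D$. By Jensen's inequality, $H_j(z)=\mathrm{KL}(P^j(\cdot\mid z)\,\|\,\bar\mu)$ lies in $[0,\log D]$. Define

$$\iota_j(z)=\int\mathrm{KL}\big(P^j(\cdot\mid v)\,\|\,P^{j+1}(\cdot\mid z)\big)P(dv\mid z)=PH_j(z)-H_{j+1}(z).$$

Put $\theta=1/(32D)$, $J=\lceil28\,\theta^{-1}\log D\rceil$ and $F_j=\{\iota_j\le\theta/14\}$.

*Reaching the sets $F_j$.* The following sum telescopes:

$$\sum_{j=1}^JP^{J-j}\iota_j=P^JH_1-H_{J+1}\le\log D.$$

For each $z$, one of its terms is therefore at most $\theta/28$. By Markov's inequality, there is a least $j=j(z)\le J$ with

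$$P^{J-j}(F_j\mid z)\ge1/2.\tag{7}$$

*Partitioning $F_j$.* Let $\tilde p_z=p_1(\cdot\mid z)\mathbf 1\{p_1(\cdot\mid z)\le2D\}$, whose integral is at least $1/2$. If $r$ such functions have pairwise inner products at most $1/8$, then

$$r^2/4\le\Big\|\sum\tilde p\Big\|^2\le rD+r^2/8,$$

so $r\le8D$. Choose a maximal family of points $\zeta_a\in F_j$ with this property. Since $\|\tilde p_z\|^2\ge1/4$, maximality gives a partition of $F_j$ into sets $F_{j,a}$ on which $\langle\tilde p_z,\tilde p_{\zeta_a}\rangle>1/8$.

For $z\in F_{j,a}$ and any set $S$, splitting this inner product over $S$ and $S^c$ gives $1/8\le2D\,(P(S\mid\zeta_a)+P(S^c\mid z))$. Thus

$$P(S\mid\zeta_a)\le\theta\quad\Longrightarrow\quad P(S^c\mid z)\ge\theta.\tag{8}$$

*A common minorant on $F_{j,a}$.* Let $\nu=P^{j+1}(\cdot\mid\zeta_a)$ have density $g$, and put $S_w=\{v:p_j(w\mid v)<g(w)/2\}$. The function $t\log t-t+1$ is nonnegative, and exceeds $1/7$ on $[0,1/2]$. Hence

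$$\int P(S_w\mid\zeta_a)\,\nu(dw)\le7\iota_j(\zeta_a)\le\theta/2.$$

The set $W=\{w:P(S_w\mid\zeta_a)\le\theta\}$ therefore has $\nu(W)\ge1/2$. For $z\in F_{j,a}$ and $w\in W$, (8) gives

$$p_{j+1}(w\mid z)=\int p_j(w\mid v)P(dv\mid z)\ge\theta g(w)/2.$$

So $P^{j+1}(\cdot\mid z)\ge(\theta/4)\nu_{j,a}$ on $F_{j,a}$, where $\nu_{j,a}=\nu(\cdot\mid W)$.

Take $s=J+1$ and $c_{j,a}(z)=(\theta/4)P^{J-j}(F_{j,a}\mid z)\mathbf 1\{j=j(z)\}$. By (7), these coefficients sum to at least $\theta/8$. ∎

**Lemma 6.** There is an absolute constant $C_1$ such that, if $\lambda\ge C_1R^{10}L^7$, then $|\mathcal C|\le C_1R^8L^5$ with probability at least $1-\delta/2$.

*Proof.* *Tours.* Number the positions within each trajectory from zero, and fix a residue $r\in\{0,\dots,s-1\}$. The pairs $z_i$ at positions congruent to $r$ modulo $s$ form, in each trajectory, a chain with kernel $P^s$. Its initial law depends only on $r$.

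By Lemma 5, a step of this chain from $z$ can be realized as follows [20]. With probability $c_a(z)$, mark the next point with $a$ and draw it from $\nu_a$. Otherwise, draw it unmarked from the normalized remainder. Give the first point in each trajectory the mark $0$. We do this separately for each residue, sampling the marks conditionally on the data. No independence between residues is needed.

A *tour* is a marked point together with the unmarked points that follow it. The tours partition the sample. Set $b=\lceil256D\log(4M/\delta)\rceil$. Except with probability $M(1-1/(256D))^b\le\delta/4$, no tour has more than $b$ points.

The *type* of a tour records its residue, its mark, and the number of points of that residue remaining in its trajectory when it starts, capped at $b$. There are at most $T=s(n+1)b$ types. Let $X$ be the sum of $\phi\otimes\phi$ over a tour, truncated to its first $b$ points.

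*Concentration.* Given its type $\alpha$ and all earlier tours of its residue, the law of $X$ depends only on $\alpha$. By the strong Markov property, the successive values of $X$ of type $\alpha$, extended by independent copies, are i.i.d. Call their mean $\Gamma_\alpha$.

Apply Lemma 4 to every type and every run of consecutive terms among the first $M$. Except with probability $\delta/4$, every such run, of length $c$ say, satisfies

$$\tfrac56c\,\Gamma_\alpha-\tau\preceq\sum X\preceq\tfrac76c\,\Gamma_\alpha+\tau,\qquad\tau=24\,b\log\frac{12TM^3}\delta .$$

*Counting cuts.* Assume both events hold. Let $n_\alpha$ be the number of tours of type $\alpha$, and $n_\alpha(I)$ the number that start in an interval $I$ of indices. At most one tour per residue starts before $I$ and meets it. Therefore

$$\Sigma\succeq\tfrac56\sum_\alpha n_\alpha\Gamma_\alpha-T\tau,\qquad\Sigma_I\preceq\tfrac76\sum_\alpha n_\alpha(I)\Gamma_\alpha+T\tau+sb.$$

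If $n_\alpha(I)\le\epsilon n_\alpha/2$ for all $\alpha$, it follows that $\Sigma_I\preceq\epsilon\Sigma+3T\tau$.

Suppose $\lambda\ge3T\tau/\epsilon$. A segment together with the cut that ends it violates $\Sigma_I\preceq\epsilon(\Sigma+\lambda)$. It must therefore contain the starting points of more than a fraction $\epsilon/2$ of the tours of some type. These intervals are disjoint, so $|\mathcal C|\le2T/\epsilon$.

Finally, $s,b=O(R^2L)$, $T=O(R^8L^3)$, $\tau=O(R^2L^2)$ and $1/\epsilon=O(L^2)$. ∎

### 3.3 Finite Sample Bound on the Safety Probability

These results combine to give our main theorem.

**Theorem 7.** Let Assumptions 1 and 2 hold.

**(a)** For every $\lambda>0$ and $z=(x,u)$, with probability at least $1-\delta$,

$$\Big|\mathbb E_{Y\sim Q(\cdot\mid z)}[h(Y)]-\sum_i\beta_i(z)h(y_i)\Big|\le\|h\|_{\mathscr H}\,B(z)\qquad\text{for all }h\in\mathscr H.$$

**(b)** There is an absolute constant $C_0$ such that, if $\lambda\ge\lambda_0:=C_0R^{10}L^7$, then with probability at least $1-\delta$,

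$$B(z)\le5R\,\sigma_\lambda(z)\qquad\text{for all }z\in\mathcal Z.$$

In particular, $\lambda=\lambda_0$ gives $B(z)=O\big(R^6\log^{7/2}(3RM/\delta)\big)\,\sigma_1(z)$.

*Proof.* Part (a) is Theorem 3. For (b), condition on a sample for which the conclusion of Lemma 6 holds. Put $\lambda'=\lambda/G$. For large $C_0$, we have $|\mathcal C|\le\lambda/10$, $\lambda\ge1/\epsilon$ and $\lambda'\ge1$.

*The groups are comparable.* Let $A=\Sigma+\lambda$, $\Sigma'=\Sigma-\Sigma_{\mathcal C}$ and $\bar A=(\Sigma'+\lambda)/G$. Since $\Sigma_{\mathcal C}\preceq\lambda/10$, we have $G\bar A\succeq0.9A$.

Fix a group $j$, and consider the operators $\mathbf 1\{I\subseteq J_j\}A^{-1/2}\Sigma_IA^{-1/2}$, indexed by the segments $I$. They are independent, and have norm at most $\epsilon$ by Step 1. The sum of their means has trace at most $M/\lambda\le\epsilon M$. Apply Lemma 4 with $\delta'=\delta/(2G)$. Except with probability $\delta/2$, for all $j$,

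$$\pm(A_j-\bar A)\preceq\frac{\Sigma'}{6G}+\frac{24}{800G}A\preceq\frac{\bar A}5.$$

Consequently $\frac23A_0\preceq A_j\preceq\frac32A_0$ and $A_0\succeq0.72A/G$. This event does not involve $z$.

*The residuals contract.* Put $\varrho=\|A_0^{-1/2}\phi(z)\|$, so that $\lambda'\varrho^2\le\sigma_\lambda(z)^2/0.72$. By (5),

$$A_0^{-1/2}\psi_j=(1-A_0^{-1/2}A_jA_0^{-1/2})A_0^{-1/2}\psi_{j-1},$$

and hence $\|A_0^{-1/2}\psi_j\|\le2^{-j}\varrho$. It follows that

$$|\beta|^2\le\sum_j\langle f_j,A_jf_j\rangle\le\tfrac32\sum_{j\ge1}4^{1-j}\varrho^2\le2\varrho^2\le3G\sigma_\lambda(z)^2/\lambda.\tag{9}$$

Summing (5) over $j$ gives

$$\phi(z)-\sum_i\beta_i\phi(z_i)=\psi_{G-1}+\lambda'\sum_jf_j.$$

Since $\lambda'\preceq A_0\preceq M+\lambda'$, we have $\lambda'\|f_j\|\le2^{1-j}\sqrt{\lambda'}\varrho$ and $\|\psi_{G-1}\|\le2^{1-G}\sqrt{M+\lambda'}\,\varrho\le\sqrt{\lambda'}\varrho$. The first term of (6) is thus at most $3R\sqrt{\lambda'}\varrho\le4R\sigma_\lambda(z)$.

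By (4) and (9), $\eta+|\beta|^2\le4G\sigma_\lambda(z)^2/\lambda$ and $|\beta|^2/\eta\le3G(M+1)$. Also $\Lambda_{\mathcal C}=O(R^8L^6)$. The square of the second term of (6) is therefore $O(R^8L^7/\lambda)\,\sigma_\lambda(z)^2$, which is at most $\sigma_\lambda(z)^2$ for large $C_0$. Since $R\ge1$, this proves (b). The last assertion follows from (4). ∎

Two issues arise in passing to the safety probability. The value functions are discontinuous, and signed weights can amplify errors under repeated substitution. We handle the first by the choice of $k$, on which neither $\beta$ nor $B$ depends:

$$k(y,y')=\tfrac12\mathbf 1_{\mathcal T}(y)\mathbf 1_{\mathcal T}(y')+\tfrac12\mathbf 1_{\mathcal K}(y)\mathbf 1_{\mathcal K}(y')\,l\big((y,\pi(y)),(y',\pi(y'))\big).$$

For $g\in\mathscr G$ write $g^\pi(y)=\mathbf 1_{\mathcal K}(y)g(y,\pi(y))$. Then $\|g^\pi\|_{\mathscr H}\le\sqrt2\|g\|_{\mathscr G}$ and $\|\mathbf 1_{\mathcal T}\|_{\mathscr H}\le\sqrt2$.

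We handle the second by imposing the recursion as a constraint. Suppose $\mathcal N\subseteq\mathcal Z$ is finite and each $z$ has some $\bar z\in\mathcal N$ with $\|\phi(z)-\phi(\bar z)\|\le1/(2RM)$. For a fixed Hölder kernel on a bounded domain, $|\mathcal N|$ can be taken polynomial in $RM$. Call $g_0,\dots,g_{N-1}\in\mathscr G$ *feasible* if, with $v_t=g_t^\pi$ and $v_N=\mathbf 1_{\mathcal T}$,

$$\|g_t\|_{\mathscr G}\le R,\qquad\Big|g_t(z)-\sum_i\beta_i(z)v_{t+1}(y_i)\Big|\le\sqrt2R\,B(z)\qquad(t<N,\ z\in\mathcal N).\tag{10}$$

**Corollary 8.** Replace $\delta$ by $\delta/(|\mathcal N|+1)$ in the construction and in $\lambda_0$, and take $\lambda\ge\lambda_0$. With probability at least $1-\delta$, the following holds for all $N$ and $x_0$. The feasible values of $v_0(x_0)$ form an interval that contains $V_0^\pi(x_0)$, and each satisfies

$$|v_0(x_0)-V_0^\pi(x_0)|\le31R^2\sum_{t=0}^{N-1}\mathbb E^\pi_{x_0}\Big[\sigma_\lambda(X_t,\pi(X_t))\prod_{j\le t}\mathbf 1_{\mathcal K}(X_j)\Big].$$

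The expectation is over a new trajectory $(X_t)$, with the sample held fixed.

*Proof.* By a union bound, Theorem 7(a) holds at every point of $\mathcal N$, together with Theorem 7(b). The sequence $g_t=QV^\pi_{t+1}$ is then feasible, and the feasible set is convex.

For a feasible sequence put $e_t=g_t-Qv_{t+1}$. On $\mathcal N$ we have $|e_t|\le2\sqrt2RB\le10\sqrt2R^2\sigma_\lambda$. Also $\|e_t\|_{\mathscr G}\le2R^2$, because $|v_{t+1}|\le R$.

By (4), $\|\phi(z)-\phi(\bar z)\|\le\sigma_\lambda(z)$, so (3) gives $\sigma_\lambda(\bar z)\le2\sigma_\lambda(z)$. Hence $|e_t|\le(20\sqrt2+2)R^2\sigma_\lambda\le31R^2\sigma_\lambda$ everywhere. Now iterate the identity $v_t-V_t^\pi=\big(e_t+Q(v_{t+1}-V^\pi_{t+1})\big)^\pi$. ∎

The error thus accumulates additively, and only at states that the system visits while it is still safe.

## 4 Kernel and Parameter Selection

### 4.1 Kernel Selection

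The improvement over (2) is largest for rich kernels. Suppose that $\sigma_\lambda\asymp(\lambda/M)^{\nu/(2\nu+d)}$ and $\gamma_\lambda\asymp(M/\lambda)^{d/(2\nu+d)}$. These are the usual orders for a Matérn kernel of smoothness $\nu$ with well-spread data in dimension $d$. For fixed $R$, the best $\lambda$ in (2) gives the rate $M^{-\nu/(2\nu+2d)}$. Theorem 7 gives $M^{-\nu/(2\nu+d)}$, up to logarithms.

A classical two-point argument shows that, for any kernel, no further power of $M$ can be gained even from independent data. Take trajectories of length one, and define $\bar\sigma(z)$ as $\sigma_1(z)$ with $\mathbb E\Sigma$ in place of $\Sigma$. By Lemma 4, $\sigma_{\lambda_0}\le\sqrt{6\lambda_0/5}\,\bar\sigma$ with probability at least $1-\delta$.

Suppose $R\ge\|1\|_{\mathscr G}+1$, and choose $f$ with $\|f\|^2+\langle f,\mathbb E\Sigma f\rangle=1/64$ and $f(z)=\bar\sigma(z)/8$. Let $Q_f$ move to two fixed states $y_\pm$ with probabilities $\frac12\pm f$. Both $Q_f$ and $Q_0$ satisfy Assumption 2. Their sample laws have relative entropy at most $1/16$, and hence total variation distance below $1/5$. Any interval for $Qh(z)$ with coverage $1-\delta$ under both therefore has length at least $|h(y_+)-h(y_-)|\,\bar\sigma(z)/8$, with probability at least $4/5-2\delta$ under $Q_0$.

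### 4.2 Parameter Selection

Theorem 3 holds for all $\lambda$ and $\epsilon$, and (6) contains no unspecified constant. The threshold $\lambda_0$ is needed only to guarantee the width in advance. We have not optimized its exponents, and (2) may be smaller for large $R$ or moderate $M$. By dividing $\delta$, one can compute both bounds for several values of $\lambda$ and keep the smallest at each state. The assumed constant $R$ cannot be chosen from the data in this way.

### 4.3 Scalability

Let $\mathbf L$ be the Gram matrix of $l$ and $\mathbf H=\mathbf L(\mathbf L+\lambda)^{-1}$. The test in Step 1 is $\mathbf H_{II}\preceq\epsilon$, which can be checked by incremental Cholesky factorization. Preprocessing takes $O(M^3)$ operations, as for the ridge estimate. Each query $z$ then takes $O(M^2\log M)$.

Projecting each $g_t$ onto the span of the features that occur in (10) and in $v_0(x_0)$ preserves feasibility and the value $v_0(x_0)$. The endpoints in Corollary 8 are therefore values of finite second-order cone programs. Their size grows with $|\mathcal N|$, which can be exponential in the dimension.

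## 5 Example

We give a family of systems, indexed by $M$, on which (2) is vacuous and the ridge weights fail.

Let $n=\lceil M^{3/2}\rceil$ and $p=n^{-1/2}$. There is a single input. The states are $(j,s)$, with $1\le j\le n$ and $s\in\{0,1\}$, together with one further state $*$. Let $\mathscr G$ consist of the functions

$$f(j,s)=\theta_j+\alpha_s,\qquad f(*)=\alpha_1,\qquad\|f\|^2=2(|\theta|^2+|\alpha|^2).$$

Its kernel is bounded by one. With $U$ uniform on the states $(j,0)$, set

$$Q(\cdot\mid j,s)=(1-p)U+p\,\delta_{(j,1)},\qquad Q(\cdot\mid*)=U.$$

For $|h|\le1$, the function $Qh$ has $|\alpha_s|\le1$ and $|\theta_j|\le2p$. So Assumption 2 holds with $R=4$. Let $h$ be the indicator of the states $(j,1)$, and let $k=h\otimes h$. We estimate $Qh(*)=0$ from one trajectory started from $U$.

Call $j$ *special* if $(j,1)$ is visited. Since $Mp\to\infty$, $Mp(p+M/n)\to0$ and $M/n\to0$, the following hold with probability tending to one.

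- The number of special $j$ is $n_1\asymp M^{1/4}$.
- Each special $j$ occurs exactly twice among the $z_i$: as $(j,0)$ with response $h(y_i)=1$, and as $(j,1)$ with response $0$.
- At least $M/2$ other values of $j$ occur exactly once, with response $0$.

**The new bound.** In (3), average the identity $\alpha_1=f(j,1)-\theta_j$ over the special $j$. This gives $\sigma_\lambda(*)\le2\sqrt{\lambda/n_1}$ for $\lambda\ge1$. Theorem 7 then yields $B(*)=O(M^{-1/8}L^{7/2})$.

**The bound (2).** Testing (3) with the function whose only nonzero coefficient is $\alpha_1$ gives $\sigma_\lambda(*)^2\ge\lambda/(2\lambda+n_1)$. The values of $j$ that occur once give $\gamma_\lambda\ge(M/2)\log(1+1/(2\lambda))$. If $\lambda\ge n_1$, then $R\sigma_\lambda(*)>1$. If $\lambda\le n_1$, then $\gamma_\lambda\sigma_\lambda(*)^2/\lambda$ is at least a constant times $M/n_1^2\to\infty$. So (2) exceeds one for every $\lambda$.

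**The ridge estimate.** The estimate of [3] is the coefficient $\alpha_1$ of the minimizer of $\sum_i(h(y_i)-f(z_i))^2+\lambda\|f\|^2$. Let $1\le\lambda\le n_1$. The objective equals $n_1$ at $f=0$, and each $j$ that occurs once contributes at least $\alpha_0^2/2$. Hence $\alpha_0^2\le4n_1/M\to0$.

For special $j$, the stationarity conditions are $\theta_j=(1-\alpha_0-\alpha_1)/(2+2\lambda)$ and $n_1(\alpha_1+\theta_j)+2\lambda\alpha_1=0$. Therefore

$$|\alpha_1|=\frac{1-\alpha_0}{1+2\lambda+4\lambda(1+\lambda)/n_1}\ge\frac{1-o(1)}{11\lambda}.$$

The ridge error exceeds $\sigma_\lambda(*)$ by a factor of order at least $M^{1/8}\lambda^{-3/2}$. Theorem 7 is thus false for the ridge weights, although this chain mixes almost immediately. The mechanism is the bias known from dynamic panel regression [26].

## 6 Conclusion

We obtained computable state-based confidence bounds for embedding estimates from closed-loop trajectories, and intervals for the resulting safety probabilities. The bounds account for the bias missing from [3], contain no information gain, and require no mixing. The best dependence on $R$ remains open, as does the width attainable under time-varying sampling policies.
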